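# Convergence and Failure of Singular Value Replacement Sweeps in the Tensor Train Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test tensors with prescribed tensor train singular values are commonly generated by sweeping over the matricizations of a random tensor and overwriting the singular values of each in turn. Every step disturbs the earlier ones. We ask whether repeated sweeps reach the prescribed values whenever a tensor with these values exists. For order three they do, for generic prescriptions and almost every start, and with any amount of damping they do for all prescriptions. If no solution exists, the iteration finds a globally closest pair of the two constraint sets. For every order at least four the answer is negative: for an open set of feasible prescriptions, an open set of starts converges to tensors with wrong singular values. A component-wise variant succeeds almost surely in every order.

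## 1 Introduction

The singular values of the matricizations of a tensor govern how well it can be approximated in the tensor train (TT) format [2]. To test an approximation algorithm one therefore needs tensors in which these values decay in a chosen way. For a matrix it suffices to compute an SVD and exchange the diagonal factor. A tensor of order $d$ has $d-1$ relevant matricizations, and changing the singular values of one changes those of the others.

In the experiments on their randomized TT-SVD, Huber, Schneider and Wolf [1] draw a random tensor train and exchange the diagonal factors one after another. They point out that the result is inexact, and report that a single sweep is already adequate in practice. We study what happens when the sweep is repeated. *If a tensor with the prescribed singular values exists, does the sweep find one with probability one?*

For $d=3$ we prove that it does, although both constraint sets are nonconvex. The undamped sweep requires a prescription outside finitely many explicit hypersurfaces, while the damped sweep requires no such condition. For every $d\ge4$ the sweep can fail with positive probability, and the failure persists under perturbation of the prescription. In our example a saddle point, which repels the iteration on two matricizations, becomes attracting once the third is included.

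Section 2 reviews earlier work and defines the sweep. Section 3 proves convergence for order three, and Section 4 gives the counterexample. Section 5 derives a convergent procedure for arbitrary order. Section 6 lists the remaining questions.

### 1.1 Notation

Tensors are real unless stated otherwise and carry the Euclidean inner product. The $i$-th matricization of $x\in\mathbb R^{n_1\times\dots\times n_d}$ has the first $i$ indices as its row index. The ranks $(r_1,\dots,r_{d-1})$ of these matrices form the TT-rank. We write $x=W_1\circ\dots\circ W_d$ for a TT representation with components $W_i\in\mathbb R^{r_{i-1}\times n_i\times r_i}$ and $r_0=r_d=1$. We assume throughout that $r_{i-1}\le n_ir_i$ and $r_i\le n_ir_{i-1}$.

A tensor $x\in\mathbb R^{m\times n\times l}$ is regarded as a tuple of $m\times l$ matrices $x_1,\dots,x_n$. Products $LxR$ with matrices are taken slice by slice, and
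$$xy^T:=\sum_\mu x_\mu y_\mu^T,\qquad x^Ty:=\sum_\mu x_\mu^Ty_\mu .$$
The eigenvalues of $xx^T$ and $x^Tx$ are the squared singular values of the two matricizations. For a vector $p$ and an index set $I$ we put $p(I)=\sum_{i\in I}p_i$.

## 2 Tensors with Prescribed Singular Values

A *prescription* consists of positive nonincreasing vectors $s^{(i)}\in\mathbb R^{r_i}$, $1\le i<d$, of equal Euclidean norm. It is *feasible* if there is a tensor whose $i$-th matricization has the nonzero singular values $s^{(i)}$ for every $i$.

The closest earlier work is that of Krämer [4]. He shows that feasibility decouples into conditions on neighbouring pairs, and that the squared feasible pairs form polyhedral cones. The corresponding inequalities for the quantum marginal problem were studied by Daftuar and Hayden [5]. Krämer also proposes the order three sweep as a heuristic feasibility test. He proves that its residuals do not increase and leaves convergence open. Alternating replacement is used to generate test data in [3], and a version for the Tucker format appears in [6]. The general theory of alternating projections on manifolds [7] gives convergence only near a transversal intersection.

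When each prescribed vector is constant, the order three sweep is the operator Sinkhorn iteration of Gurvits [8]. For general spectra, Franks [9] and Bürgisser et al. [10] obtain approximate solutions with polynomial iteration bounds. They use a different iteration, namely triangular scaling in a fixed random basis. Their potential functions depend on that basis remaining fixed, whereas the singular vectors used by the sweep change in every step. Thus provable construction methods are known. What is new here is the global behaviour of the SVD-based method, including its optimality in the infeasible case.

Our proofs use several known ideas. Proposition 1 is modelled on Kirwan's analysis of moment maps [11] and on the derivation of spectral inequalities from dominant maps, see [12]. The Łojasiewicz argument follows [13], and the avoidance of saddle points follows the strategy of [14]. The latter needs additional work here, because our iteration maps are discontinuous and, without damping, not invertible.

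### 2.1 The replacement sweep

Let $USV^T$ be a reduced SVD of the $i$-th matricization of a tensor $x$ of TT-rank $(r_1,\dots,r_{d-1})$. Let $P_i(x)$ be the tensor whose $i$-th matricization is $U\operatorname{diag}(s^{(i)})V^T$. This inserts an invertible matrix between two components, so the TT-rank is preserved. If the other components are orthogonalized, $P_i$ is the operation on $W_i\circ W_{i+1}$ described in [1].

**Listing 1: Replacement sweep**
```
Input: a prescription and a parameter 0 < ω ≤ 1
Draw x = W_1 ∘ ... ∘ W_d with independent standard Gaussian components
Repeat:
    For i = 1, ..., d-1:
        x := (1-ω) x + ω P_i(x)
```
The procedure of [1] corresponds to $\omega=1$. For $\omega<1$ we call the sweep *damped*.

## 3 The Sweep for Tensors of Order Three

For $d=3$ the sweep preserves the column space of $W_1$ and the row space of $W_3$. In orthonormal bases of these spaces it acts on $\mathcal V=\mathbb R^{m\times n\times l}$, where $(m,n,l)=(r_1,n_2,r_2)$. Conditionally on $W_1$ and $W_3$, the start has a density on $\mathcal V$.

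Let $p\in\mathbb R^m$ and $q\in\mathbb R^l$ contain the squares of the prescribed values, and define
$$M_1=\{x: xx^T\text{ has eigenvalues }p\},\qquad M_2=\{y: y^Ty\text{ has eigenvalues }q\}.$$
With $\tau=1-\omega$ the iteration reads
$$z^k=\tau z^{k-1}+\omega\hat z^k,\qquad \hat z^k=\begin{cases}P_1(z^{k-1}),&k\text{ odd},\\ P_2(z^{k-1}),&k\text{ even}.\end{cases}\tag{1}$$

**Definition 1.** The pair $(p,q)$ is *nonresonant* if the following holds for all partitions $I_1,\dots,I_h$ of $\{1,\dots,m\}$ and $J_1,\dots,J_h$ of $\{1,\dots,l\}$ into equally many nonempty classes. The $m$ numbers $p_i\,q(J_\nu)/p(I_\nu)$, $i\in I_\nu$, are distinct, and the $l$ numbers $q_j\,p(I_\nu)/q(J_\nu)$, $j\in J_\nu$, are distinct.

Each forbidden equality is a nontrivial polynomial equation, homogeneous in $p$ and in $q$. Nonresonant prescriptions therefore form an open set of full measure. The case $h=1$ says that neither $p$ nor $q$ has repeated entries.

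### 3.1 Nearest points and aligned pairs

We recall some standard facts about $M_1$. Their transposes hold for $M_2$.

The set $M_1$ is an orbit of $O(m)\times O(nl)$, hence a compact analytic submanifold of a sphere. Its normal space at $x$ consists of the tensors $Ax$ with $A$ symmetric and commuting with $xx^T$. The points of $M_1$ nearest to $z$ are the maximizers of $\langle z,\cdot\rangle$. By von Neumann's trace inequality they are the possible values of $P_1(z)$. If $x$ is one of them, then $z=Ax$ with $A$ as above and positive semidefinite.

Call $z$ *regular* for $M_1$ if its singular values $\sigma_i$ are positive and $\sigma_i>\sigma_{i+1}$ whenever $p_i>p_{i+1}$. Near such a point, $P_1$ is single valued and analytic. Indeed $P_1(z)=f(zz^T)z$, where $f(t)=\sqrt{p_i/t}$ near $\sigma_i^2$.

For $z$ normal at $x$, define a symmetric operator $H^z$ on the tangent space by
$$\langle\dot x,H^z\dot x\rangle=-\langle z,\ddot x\rangle$$
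for curves in $M_1$ through $x$. It is linear in $z$, and $H^x=I$. If $x$ is a nearest point to $z$, then $H^z\succeq0$. If $z$ is also regular, differentiating the normality condition gives
$$DP_1(z)=(H^z)^{-1}\pi,\tag{2}$$
where $\pi$ is the orthogonal projector onto the tangent space.

**Definition 2.** A pair $(x,y)\in M_1\times M_2$ is *aligned* if $y=Ax=xC$ with symmetric positive definite matrices $A$ and $C$ that commute with $xx^T$ and $y^Ty$, respectively. We then write $H_1$ for the operator $H^y$ of $M_1$ at $x$, and $H_2$ for the operator $H^x$ of $M_2$ at $y$.

**Lemma 1.** *Let $0\le\tau<1$. Suppose that $x\in M_1$ is a nearest point to $\tau x+y$ and that $y\in M_2$ is a nearest point to $x+\tau y$. Then $(x,y)$ is aligned. If $(p,q)$ is nonresonant, then $yy^T$ and $x^Tx$ have distinct positive eigenvalues.*

*Proof.* We have $y=Ax$ and $x=yB$, where $A,B\succeq-\tau I$ commute with $xx^T$ and $y^Ty$. Choose bases in which all four matrices are diagonal, with $xx^T=\operatorname{diag}p$ and $y^Ty=\operatorname{diag}q$. Since $x=AxB$ and $y=AyB$, an entry of $x$ or $y$ in position $(i,\mu,j)$ can be nonzero only if $a_ib_j=1$. Every $i$ occurs in a nonzero entry of $x$, and every $j$ in one of $y$. Two numbers in $[-\tau,0]$ cannot have product one, so $A$ and $B$ are positive definite. Put $C=B^{-1}$.

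The diagonals of $A$ and $C$ take the same values $\alpha_\nu$. Let $I_\nu$ and $J_\nu$ be the corresponding index sets. Both tensors are block diagonal, and the $\nu$-th block of $y$ is $\alpha_\nu$ times that of $x$. Hence $\alpha_\nu^2=q(J_\nu)/p(I_\nu)$. The eigenvalues $a_i^2p_i$ and $q_j/c_j^2$ are thus the numbers of Definition 1. ∎

The next proposition is the geometric core of the proof. It shows that an aligned pair is either globally optimal or a saddle point.

**Proposition 1.** *For every aligned pair $(x,y)$, at least one of the following holds.*

1. *$\|x-y\|=\operatorname{dist}(M_1,M_2)$.*
2. *There are numbers $0<\alpha<\gamma$ and a unit tensor $w$, tangent to $M_1$ at $x$ and to $M_2$ at $y$, such that $\langle w,H_1w\rangle\le\alpha$ and $\langle w,H_2w\rangle\le1/\gamma$.*

*Proof.* Choose bases with $xx^T=\operatorname{diag}p$, $y^Ty=\operatorname{diag}q$, $A=\operatorname{diag}a$ and $C=\operatorname{diag}c$. Order indices with equal $p_i$ so that $a_i$ is nonincreasing, and indices with equal $q_j$ so that $1/c_j$ is nonincreasing. The tensor $x$ is supported on positions with $a_i=c_j$. Let $\mathcal V_\le$ be the space of tensors supported on positions with $c_j\le a_i$. Consider the space
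$$\mathcal U=\{Lx+v+xR:\ L\text{ lower triangular},\ v\in\mathcal V_\le,\ R\text{ upper triangular}\}.$$

*Case $\mathcal U=\mathcal V$.* For $t>0$ let $I_t=\{i:a_i>t\}$ and $J_t=\{j:c_j>t\}$. We claim that every $z\in\mathcal V$ satisfies
$$\lambda'(J_t)\le\lambda(I_t),\tag{3}$$
where $\lambda$ and $\lambda'$ are the nonincreasing eigenvalues of $zz^T$ and $z^Tz$. We may assume that these matrices equal $\operatorname{diag}\lambda$ and $\operatorname{diag}\lambda'$.

The polynomial map $(L,v,R)\mapsto LvR$ has a surjective derivative at $(I,x,I)$. Its complexification, restricted to invertible triangular $L$ and $R$, is therefore dominant. By Chevalley's theorem its image is dense in $\mathbb C^{m\times n\times l}$ in the Euclidean topology.

Let $\tilde z=LvR$ be a point of this image. Its slices map $F=R^{-1}\mathbb C^{J_t}$ into $E=L\mathbb C^{I_t}$. The orthogonal projectors onto these spaces thus satisfy
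$$\|\tilde z\,\pi_F\|^2\le\|\pi_E\tilde z\|^2.\tag{4}$$
Since $R^{-1}$ is upper triangular, $F$ meets $\operatorname{span}(e_1,\dots,e_h)$ in dimension at least $|J_t\cap\{1,\dots,h\}|$. The sum of the first $h$ diagonal entries of $\pi_F$ is at least this number, with equality for $h=l$. Summation by parts gives $\|z\pi_F\|^2\ge\lambda'(J_t)$. The same argument with the last coordinates and the lower triangular matrix $L$ gives $\|\pi_Ez\|^2\le\lambda(I_t)$. Letting $\tilde z\to z$ in (4) proves (3).

Integrating (3) over $t>0$ gives $\sum_jc_j\lambda'_j\le\sum_ia_i\lambda_i$. Now let $x'\in M_1$ and $y'\in M_2$, and let $\lambda'$ be the eigenvalues of $x'^Tx'$. By von Neumann's inequality,
$$\langle x',y'\rangle\le\sum_j\sqrt{\lambda'_jq_j}\le\frac12\sum_j\Big(c_j\lambda'_j+\frac{q_j}{c_j}\Big)\le\frac12\sum_ia_ip_i+\frac12\sum_j\frac{q_j}{c_j}=\langle x,y\rangle .$$
The norm is constant on each manifold, so the first alternative holds.

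*Case $\mathcal U\ne\mathcal V$.* Take $w\ne0$ orthogonal to $\mathcal U$. It is supported on positions with $c_j>a_i$, and the matrices $wx^T$ and $w^Ty=w^TxC$ are strictly upper triangular. Restrict $w$ to one nonzero block, with rows $a_i=\alpha$ and columns $c_j=\gamma>\alpha$, and normalize it. Since $x$ and $y$ are block diagonal, this restriction only deletes entries of the two matrices, so they remain strictly upper triangular.

Put $N=wx^T$. If $N_{ii'}\neq0$, then $i<i'$ and $a_i=\alpha<\gamma=a_{i'}$. Our ordering then forces $p_i>p_{i'}$. Hence $w$ is orthogonal to the normal space of $M_1$ at $x$.

In the first matricization choose a curve $e^{tK}xe^{tK'}$ with velocity $w$, where $K$ and $K'$ are skew symmetric. Its Gram matrix is $e^{tK}\operatorname{diag}(p)e^{-tK}$. The first derivative gives $K_{ii'}(p_{i'}-p_i)=N_{ii'}$ for $i<i'$. Pairing the second derivative with $A/2$ gives
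$$\alpha+\langle y,\ddot x\rangle=\sum_{i<i'}K_{ii'}^2(p_i-p_{i'})(a_{i'}-a_i).$$
A term on the right can be nonzero only if $N_{ii'}\ne0$, and it is then positive. Thus $\langle w,H_1w\rangle\le\alpha$. The transposed argument, with $y,q,C^{-1}$ in place of $x,p,A$, shows that $w$ is tangent to $M_2$ and that $\langle w,H_2w\rangle\le1/\gamma$. ∎

### 3.2 Convergence of the iterates

**Lemma 2.** *Assume that $\omega<1$ or that $(p,q)$ is nonresonant. For every run of (1), the pairs $(\hat z^{2k-1},\hat z^{2k})$ converge to an aligned pair $(x,y)$, and*
$$z^{2k-1}\to u_*=\frac{x+\tau y}{1+\tau},\qquad z^{2k}\to v_*=\frac{\tau x+y}{1+\tau}.$$

*Proof.* The iterates are bounded. Put $g_k=\|z^k-z^{k-2}\|$. We construct an analytic function whose values $E_k$ along the run satisfy, for large $k$,
$$E_k-E_{k+1}\ge c\,g_{k+\iota}^2,\qquad\|\nabla E_k\|\le2g_k,\tag{5}$$
with $c>0$ and $\iota\in\{0,1\}$.

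For $\omega<1$, define on $M_1\times\mathcal V\times\mathcal V\times M_2$
$$E(x,u,v,y)=\tfrac\omega\tau\|x-u\|^2+\|u-v\|^2+\tfrac\omega\tau\|v-y\|^2 .$$
Iteration (1) minimizes $E$ alternately over $(x,u)$ and $(v,y)$. In step $k+1$ one could keep $\hat z^{k-1}$ and move only $z^{k-1}$, by $\tau(z^k-z^{k-2})$. This already lowers $E$ by $\tau g_k^2$. After step $k$, the only nonzero partial gradient is the one with respect to $z^{k-1}$, and it equals $2(z^{k-2}-z^k)$. So (5) holds with $\iota=0$.

For $\omega=1$, take $E=\|x-y\|^2$ on $M_1\times M_2$. The gradient bound holds because $z^{k-1}-z^{k-2}$ is normal at $z^{k-1}$. As $E_k$ converges, every accumulation point of consecutive iterates is a pair of mutually nearest points. By Lemma 1 and compactness, the singular values used in the SVDs, and their gaps, are eventually bounded away from zero. Hence for some fixed $c>0$, the point $z^{k+1}$ is also nearest to $z^k-cz^{k+1}$. It follows that
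$$E_k-E_{k+1}=2\langle z^k,z^{k+1}-z^{k-1}\rangle\ge2c\langle z^{k+1},z^{k+1}-z^{k-1}\rangle=c\,g_{k+1}^2 .$$

If $E_k$ reaches its limit $E_\infty$, then $g_k$ eventually vanishes. Otherwise, Łojasiewicz's inequality near the compact set of accumulation points gives $(E_k-E_\infty)^\theta\le C'g_k$ for large $k$ and some $\theta\in(0,1)$. By concavity and (5),
$$(E_k-E_\infty)^{1-\theta}-(E_{k+1}-E_\infty)^{1-\theta}\ge c'\,\frac{g_{k+\iota}^2}{g_k}\ge c'(2g_{k+\iota}-g_k).$$
Thus $\sum_k g_k<\infty$, and the even and odd subsequences converge. Passing to the limit in (1) and applying Lemma 1 finishes the proof. ∎

To exclude saddle points we use the following form of the stable manifold argument. It does not require invertibility.

**Lemma 3.** *Let $f$ be a $C^1$ map near a fixed point, and let $U$ be a suitable small compact neighbourhood of that point.*

(a) *If $Df$ has an eigenvalue of modulus greater than one there, the points whose forward orbit stays in $U$ form a null set.*

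(b) *If $Df$ has an eigenvalue of modulus less than one there, the points with an infinite backward orbit in $U$ form a null set.*

*Proof.* Split the space as $E_-\oplus E_+$ along a circle of radius $\theta$ that avoids the spectrum. In (a) take $\theta>1$ with $E_+\neq0$, and in (b) take $\theta<1$ with $E_-\ne0$. Let $\delta$ be the difference of two points of $U$, and $\delta'$ the difference of their images. In adapted norms and for small $U$,
$$|\delta_+|\ge|\delta_-|\ \Rightarrow\ |\delta'_+|\ge\theta|\delta_+|\ge|\delta'_-|,\qquad |\delta_+|<|\delta_-|\ \Rightarrow\ |\delta'_-|\le\theta|\delta_-| .$$
In (a), a nonzero difference in $E_+$ grows without bound along forward orbits. In (b), a nonzero difference in $E_-$ stays in the second cone along backward orbits, and so also grows without bound. The set in question is compact and meets each translate of $E_+$, respectively $E_-$, at most once. By Fubini's theorem it is null. ∎

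For $\omega=1$ we must also exclude that finitely many steps collapse a set of positive measure into one of these null sets.

**Lemma 4.** *Let $(p,q)$ be nonresonant and $m\ge l$. Let $\Phi:\mathcal V\to M_1$ be a finite alternating composition of $P_1$ and $P_2$ whose last step is $P_1$. Then $\Phi$ is an analytic submersion on an open set of full measure. In particular, preimages of null subsets of $M_1$ are null.*

*Proof.* We complexify, keeping transposes without conjugation. If $zz^T$ has distinct nonzero eigenvalues, then every ordering $\lambda_i$ of them and every choice of square roots defines a holomorphic branch $f(zz^T)z$ of $P_1$, with $f(\lambda_i)=\sqrt{p_i}/\sqrt{\lambda_i}$. The branches of $P_2$ are defined in the same way. We exhibit one point at which all branches of $\Phi$ are defined and nondegenerate.

Since $l\le m\le nl$, there is an injective map $i\mapsto(\mu(i),j(i))$ whose second coordinate is surjective. Let $\Sigma$ be the $m$-dimensional space of tensors supported on the positions $(i,\mu(i),j(i))$. Let $z^\circ\in\Sigma$ have the entries $\sqrt{p_i}$. Both Gram matrices are diagonal on $\Sigma$, so all branches preserve $\Sigma$.

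Start at $z^\circ$. Initially, and after each branch of $P_1$, the squared entries are a permutation of $p$. The eigenvalues of $z^Tz$ are then the sums $p(I_j)$ for a partition $I_1,\dots,I_l$. After the next branch of $P_2$, the eigenvalues of $zz^T$ are $p_iq_j/p(I_j)$, $i\in I_j$. By Definition 1 with singletons $J_\nu$, neither list has repetitions. So all branches are defined at $z^\circ$.

At each point of these orbits, a branch has the form $\sum\sigma_iu_iv_i^T\mapsto\sum t_iu_iv_i^T$ with distinct positive $|t_i|$. Its derivative is symmetric, with eigenvalues
$$0\ \text{ on }u_iv_i^T,\qquad\frac{t_i\mp t_j}{\sigma_i\mp\sigma_j}\ \text{ on }u_iv_j^T\pm u_jv_i^T,\qquad\frac{t_i}{\sigma_i}\ \text{ on the remaining directions}.$$
The derivative preserves $\Sigma$ and has its kernel in $\Sigma$. It therefore restricts to an automorphism of $\Sigma^\perp$. Consequently, for every branch of $\Phi$, the compression of the derivative to $\Sigma^\perp$ has nonzero determinant at $z^\circ$.

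Let $\Omega_k$ be the set of complex starts at which all branches of the first $k$ steps are defined. Multiply the determinant and the discriminant of the next Gram matrix over all these branches. The product is a single valued holomorphic function on $\Omega_k$. It is nonzero at $z^\circ$, and removing its zeros gives $\Omega_{k+1}$. By induction, every $\Omega_k$ is open and connected and contains almost all real points.

The same reasoning applies to the product of the compressed determinants. Hence $\operatorname{rank}D\Phi\ge\dim\mathcal V-m=\dim M_1$ almost everywhere. ∎

**Theorem 1 (Global convergence).** *Let $d=3$. Assume that $0<\omega<1$, or that $\omega=1$ and the prescription is nonresonant. For almost every $z^0\in\mathcal V$, the pairs $(\hat z^{2k-1},\hat z^{2k})$ converge to a pair $(x,y)\in M_1\times M_2$ with*
$$\|x-y\|=\operatorname{dist}(M_1,M_2).$$
*In particular, if the prescription is feasible, Listing 1 converges with probability one to a tensor with the prescribed singular values.*

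*Proof.* Call a limit in Lemma 2 *unstable* if it satisfies the second alternative of Proposition 1. It suffices to show that the starts with an unstable limit form a null set.

*The undamped case.* Lemma 4 allows either map as the first step, so by symmetry we may assume $m\ge l$. By Lemma 1, the map $T=P_1P_2:M_1\to M_1$ is analytic near an unstable limit $x$. Put $D_1=DP_1(y)$ and $D_2=DP_2(x)$. By (2) these operators are positive semidefinite, and
$$1=\langle w,w\rangle=\big\langle D_1^{1/2}H_1^{1/2}w,\;D_2^{1/2}H_2^{1/2}w\big\rangle\le\|D_1^{1/2}D_2^{1/2}\|\sqrt{\alpha/\gamma}.$$
So $D_1D_2$ has an eigenvalue at least $\gamma/\alpha>1$. Its eigenvector lies in the range of $D_1$, which is the tangent space of $M_1$. Thus Lemma 3(a) applies to $T$.

The interiors of countably many of the resulting neighbourhoods cover all unstable limits. A run with such a limit eventually enters one of the corresponding null sets. By Lemma 4, the starts for which this happens form a null set.

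*The damped case.* For odd $k$, the tensor $z^k$ has the singular vectors of $z^{k-1}$ and the singular values $\tau\sigma_i+\omega\sqrt{p_i}$. It is therefore regular for $M_1$, and $P_1(z^k)=\hat z^k$. The analogous statements hold for even $k$ and for the limits $u_*,v_*$. Each step is thus undone by the locally analytic map
$$B_i(z)=\tau^{-1}\big(z-\omega P_i(z)\big).$$

Let $G_1=DB_1(u_*)$ and $G_2=DB_2(v_*)$. By (2), $G_i$ equals $\tau^{-1}I$ on the normal space and $\varphi(H_i)$ on the tangent space, where
$$\varphi(t)=\frac{t+\tau}{1+\tau t}.$$
Since $x$ is nearest to $v_*$ and $y$ is nearest to $u_*$, we have $H_i\succeq-\tau I$. On $[-\tau,\infty)$ the function $\varphi$ is nonnegative, strictly increasing and concave. Moreover $\varphi(1/\gamma)=1/\varphi(\gamma)$. At an unstable limit, Jensen's inequality gives
$$\langle w,G_1w\rangle\,\langle w,G_2w\rangle\le\varphi(\alpha)/\varphi(\gamma)<1 .$$
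The eigenvalues of $G_1G_2$ are real and nonnegative. If all of them were at least one, we would have $G_1\succeq G_2^{-1}$, and the product on the left would be at least one. So Lemma 3(b) applies to $B_1B_2$ at $v_*$. The even iterates form a backward orbit of this map.

Finally, nearest points satisfy $\langle\hat z-\hat z',z-z'\rangle\ge0$. Therefore
$$\|(\tau z+\omega\hat z)-(\tau z'+\omega\hat z')\|\ge\tau\|z-z'\| .$$
Each step has a Lipschitz inverse, so preimages of null sets are null. A countable cover concludes the proof as before.

If the prescription is feasible, then $\operatorname{dist}(M_1,M_2)=0$, and hence $u_*=v_*=x=y$. ∎

## 4 Failure of the Sweep for Higher Orders

With three or more constraint sets, the limit cycles of successive projections need not minimize any functional [15]. We show that for the replacement sweep this leads to actual failure, even though the sets intersect.

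**Theorem 2 (Failure).** *For every $d\ge4$ there are mode sizes, ranks and a nonempty open set of feasible prescriptions with the following property. For each of these prescriptions, Listing 1 with $\omega=1$ fails on a nonempty open set of starts, and hence with positive probability. The results of successive sweeps converge to a tensor whose first matricization has wrong singular values. For $d=4$ one may take mode sizes $(2,2,4,2)$ and TT-rank $(2,4,2)$.*

*Proof.* Further modes can be attached with rank one, so let $d=4$. The tensors of TT-rank $(2,4,2)$ form an open subset of the $32$-dimensional space $\mathbb R^{2\times2\times4\times2}$. For small $\varepsilon>0$, prescribe the squared singular values
$$(2+4\varepsilon,\,2-4\varepsilon),\qquad(1+6\varepsilon,\,1+4\varepsilon,\,1-4\varepsilon,\,1-6\varepsilon),\qquad(2+3\sqrt3\,\varepsilon,\,2-3\sqrt3\,\varepsilon).$$

*An invariant subspace.* Write the third index as a pair. Let $\Sigma$ be the $8$-dimensional space of tensors with
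$$x[i,k,(k,j),j]=X_k[i,j],\qquad X_1,X_2\in\mathbb R^{2\times2},$$
and all other entries zero. The Gram matrices of the three matricizations, taken on their shorter sides, are
$$X_1X_1^T+X_2X_2^T,\qquad X_1X_1^T\oplus X_2X_2^T,\qquad\text{the diagonal of }X_1^TX_1+X_2^TX_2 .$$
Hence $P_1$ multiplies both $X_k$ on the left by one matrix, $P_2$ replaces their singular values, and $P_3$ rescales their columns. All three maps preserve $\Sigma$.

Let $R(\theta)$ be the rotation by $\theta$, and let $Z=\operatorname{diag}(1,-1)$. Consider
$$X_k=R(\theta_k)D_kR(\phi_k)^T,\qquad D_1=(I+6\varepsilon Z)^{1/2},\quad D_2=(I-4\varepsilon Z)^{1/2}.\tag{6}$$
These tensors satisfy the second constraint. Their third Gram matrix has the entries $2\pm\varepsilon(6\cos2\phi_1-4\cos2\phi_2)$.

Let $x_*$ be given by $\theta_1=\theta_2=0$, $\phi_1=\pi/12$ and $\phi_2=\pi/4$. It satisfies the third constraint as well, but its first Gram matrix is $2I+2\varepsilon Z$. As $\theta_2$ moves from $0$ to $\pi/2$, the larger eigenvalue of the first Gram matrix moves from $2+2\varepsilon$ to $2+10\varepsilon$. The other two constraints remain satisfied, so the prescription is feasible.

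*A manifold of fixed points.* Let $\rho$ be the second Gram matrix of a general tensor, indexed by pairs $(i,k)$. Consider the tensors near $x_*$ for which $\rho$, after a rotation of the first mode, is block diagonal with respect to $i$. Require the spectrum $\{1+6\varepsilon,1-4\varepsilon\}$ in the block $i=1$ and the spectrum $\{1-6\varepsilon,1+4\varepsilon\}$ in the block $i=2$.

These matrices $\rho$ depend on three independent angles, and $x\mapsto\rho$ is a submersion. The tensors therefore form a manifold of codimension $10-3=7$. The third constraint adds one equation, whose derivative with respect to $\phi_1$ is nonzero. We obtain a manifold $\mathcal F\ni x_*$ of codimension $8$.

On $\mathcal F$, the map $P_1$ multiplies the rotated first mode by a diagonal matrix
$$F=I+\tfrac\varepsilon2Z+O(\varepsilon^2).$$
The eigenvalues $1+(6,4,-4,-6)\varepsilon$ of $\rho$ become $1+(7,3,-3,-7)\varepsilon+O(\varepsilon^2)$. Their order is unchanged, so $P_2$ undoes $P_1$ exactly. Thus $\mathcal F$ consists of fixed points of $T=P_2P_1P_3$. All singular values involved are simple, so $T$ is analytic near $x_*$.

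*The derivative.* We show that $DT(x_*)$ has eight eigenvalues in the open unit disc. First, $T$ maps a neighbourhood of $x_*$ in $\Sigma$ into the four-parameter family (6). This gives four zero eigenvalues.

Next we follow the first order variations
$$\psi=\delta\theta_1-\delta\theta_2,\qquad\chi=3\,\delta\phi_1-4\,\delta\phi_2$$
within (6). Coefficients are given to leading order in $\varepsilon$. We use two elementary facts.

- The off-diagonal entries of $R(\phi)^TZR(\phi)$ equal $-\sin2\phi$.
- Suppose that the squared entries of a diagonal matrix $I+O(\varepsilon)$ differ by $g\varepsilon$, first minus second. If both off-diagonal entries are varied by $b\varepsilon$, then both singular frames rotate by $2b/g$.

Before $P_3$, the entries of the third Gram matrix deviate from their targets by $\mp2\varepsilon\chi$. So $P_3$ multiplies the $X_k$ on the right by $I+\frac12\varepsilon\chi Z$. This gives $(b,g)=(-\chi/4,\,12)$ for $X_1$ and $(b,g)=(-\chi/2,\,-8)$ for $X_2$. The frames rotate by $-\chi/24$ and $\chi/8$, whence
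$$(\psi,\chi)\mapsto\big(\psi-\tfrac16\chi,\ \tfrac38\chi\big).$$

The eigenframe of the first Gram matrix has the angle $\bar\theta=3\,\delta\theta_1-2\,\delta\theta_2$. Variations of the singular values do not affect the angles to first order. For the angles we may therefore treat $P_1$ as left multiplication by $R(\bar\theta)FR(\bar\theta)^T$. We have $\delta\theta_1-\bar\theta=-2\psi$ and $\delta\theta_2-\bar\theta=-3\psi$. This gives $(b,g)=(2\psi,\,14)$ for $X_1$ and $(b,g)=(3\psi,\,-6)$ for $X_2$. The frames rotate by $2\psi/7$ and $-\psi$, whence
$$(\psi,\chi)\mapsto\big(\tfrac{16}7\psi,\ \chi+\tfrac{34}7\psi\big).$$

The map $P_2$ leaves the frames unchanged. So $DT(x_*)$ acts on $(\psi,\chi)$ by $J+O(\varepsilon)$, where
$$J=\begin{pmatrix}16/7&0\\34/7&1\end{pmatrix}\begin{pmatrix}1&-1/6\\0&3/8\end{pmatrix},\qquad\det J=\frac67,\qquad\operatorname{tr}J=\frac{311}{168}.$$
Since $|\det J|<1$ and $|\operatorname{tr}J|<1+\det J=312/168$, both eigenvalues lie in the open unit disc.

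Finally, consider the variations of $\rho[(1,1),(2,2)]$ and $\rho[(1,2),(2,1)]$. These two independent functionals vanish on $\Sigma$. The derivative of $P_3$ at $x_*$ only removes directions in $\Sigma$, so it leaves them unchanged. The map $P_1$ multiplies them by $F_{11}F_{22}=1+O(\varepsilon)$. The map $P_2$ multiplies them by the ratio of the new to the old eigenvalue gap, which is $2\varepsilon/(4\varepsilon+O(\varepsilon^2))$ in both cases. This gives two further eigenvalues $\frac12+O(\varepsilon)$.

*Attraction.* Fix a sufficiently small $\varepsilon$. The derivative $DT(x_*)$ is the identity on the tangent space of $\mathcal F$, so the eight eigenvalues found above are exactly its transversal eigenvalues. Take local coordinates $(\xi,\eta)$ with $\mathcal F=\{\eta=0\}$. In an adapted norm, the image $(\xi',\eta')$ under $T$ satisfies
$$|\eta'|\le\kappa|\eta|,\qquad|\xi'-\xi|\le C|\eta|,\qquad\kappa<1 .$$
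Every orbit starting close enough to $x_*$ therefore converges to a point of $\mathcal F$. The same holds for the sweep, since $(P_3P_2P_1)^{k+1}=P_3T^kP_2P_1$. On $\mathcal F$ the first squared singular values are $2\pm2\varepsilon$ instead of $2\pm4\varepsilon$.

For a nearby prescription, adjust $D_1$, $D_2$ and $\phi_1$ to the last two constraints. Feasibility, the order of the eigenvalues and the stability all rest on strict inequalities, so they persist. ∎

The factor $16/7$ is the instability predicted by Section 3. Alternating $P_1$ and $P_2$ alone would leave $x_*$. The third constraint is already satisfied at $x_*$, but enforcing it feeds $\chi$ back into $\psi$ and stabilizes the wrong solution.

## 5 A Component-wise Sweep for Arbitrary Order

The feedback disappears if neighbouring components do not exchange their singular vectors. Running the order three iteration separately on each component was suggested by Krämer [4], and the gluing below is his decoupling construction. Theorem 1 supplies the convergence guarantee.

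Normalize the prescription to unit norm. Put $s^{(0)}=s^{(d)}=(1)$ and $S_i=\operatorname{diag}s^{(i)}$.

**Listing 2: Component-wise replacement**
```
Input: a prescription and a number K of rounds
For i = 1, ..., d:
    Draw a standard Gaussian tensor of size r_{i-1} × n_i × r_i
    Run 2K steps of (1) with ω = 1/2 and targets s^(i-1), s^(i)
    Let C_i be the last projected iterate
    Rotate its outer modes so that both Gram matrices are
        diagonal and nonincreasing
    Set W_i := C_i S_i^{-1}
Output: x = W_1 ∘ ... ∘ W_d
```

**Theorem 3.** *Listing 2 costs $\mathcal O(Kdnr^3)$ operations, where $n$ and $r$ are the largest mode size and rank. Let $e_j=\|C_jC_j^T-S_{j-1}^2\|_1$, measured in the trace norm. The squared singular values of the $i$-th matricization of the output differ from their targets by at most $\sum_{j>i}e_j$ in the $\ell^1$-norm. For every prescription, with probability one, $\sum_je_j\to0$ as $K\to\infty$ if and only if the prescription is feasible.*

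*Proof.* Each step requires one SVD of a matrix of size at most $r\times nr$, which gives the cost.

Since $C_i^TC_i=S_i^2$, we have $W_i^TW_i=I$. The squared singular values of the $i$-th matricization are therefore the eigenvalues of $\Gamma_i$, where
$$\Gamma_d=1,\qquad\Gamma_{i-1}=W_i\Gamma_iW_i^T .$$
The map $\Gamma\mapsto W_i\Gamma W_i^T$ is positive and trace preserving, so it does not increase the trace norm of symmetric matrices. It sends $S_i^2$ to $C_iC_i^T$. Hence
$$\|\Gamma_{i-1}-S_{i-1}^2\|_1\le\|\Gamma_i-S_i^2\|_1+e_i ,$$
and the error bound follows from Mirsky's inequality.

If the residuals tend to zero, every accumulation point of the outputs realizes the prescription. Conversely, suppose that some tensor realizes it. Its TT-SVD [2] yields components $\tilde W_i$ with $\tilde W_i^T\tilde W_i=I$ and $\Gamma_i=S_i^2$. Then $\tilde W_iS_i$ has the Gram matrices $S_{i-1}^2$ and $S_i^2$. All $d$ order three problems are thus feasible, and Theorem 1 gives $e_i\to0$ almost surely. ∎

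## 6 Conclusions and Outlook

Repeated replacement of singular values is a globally convergent method for tensors of order three. From order four on, the undamped sweep can converge to a wrong tensor with positive probability. Applying the same SVD steps to each component separately gives almost sure success for every feasible prescription, at a cost per round that is linear in the order.

Several questions remain open. Theorem 1 is qualitative, and we do not know whether a Gaussian start admits a polynomial iteration bound like those for triangular scaling [9, 10]. We also do not know whether nonresonance is needed without damping, or whether sufficiently strong damping rescues Listing 1 for $d\ge4$. Finally, the counterexample uses a nearly flat spectrum and a rank that equals the product of the preceding mode sizes. It would be useful to know whether the sweep can also fail for the decaying spectra used in [1, 3].
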